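# Which Outliers Does a Robust Sparse Bayesian Infinite Factor Model Reject?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factor model of Lee and Lee (2020) uses a multivariate Student-$t$ likelihood for robustness and a multiplicative gamma process prior for sparsity. We ask when its posterior rejects a diverging observation, and when it turns that observation into a factor. In high dimension the answer is decided by the sparsity prior. If the loadings have $\kappa$ degrees of freedom, a single outlier is rejected exactly when more than about a fraction $1/(\kappa+1)$ of its coordinates are corrupted. For several outliers with generic values on an arbitrary pattern of cells, the posterior solves a sparsest basis problem. This gives a necessary and sufficient condition for rejection, the exponent of the marginal likelihood, and the number of spurious eigenvalues, for up to about $1/(\kappa+1)$ of the sample contaminated. For heavier contamination we give two-sided conditions, which yield a sharp threshold for random patterns. Fully corrupted observations with generic directions are rejected even when they form most of the sample and the dimension far exceeds the sample size.

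## 1 Introduction

Heavy-tailed likelihoods are the usual Bayesian protection against outliers, and shrinkage priors are the usual route to a covariance estimate when the dimension $p$ exceeds the sample size $N$. Lee and Lee (2020) combined the two. They placed the prior of Bhattacharya and Dunson (2011) on the scatter matrix of a $t$ distribution with $\nu$ degrees of freedom, and proved weak consistency for uncontaminated data. The two components offer competing explanations of an outlier. The likelihood can give it a small weight, and the prior can give it a sparse factor of its own.

Such conflicts are traditionally studied by sending the outliers to infinity (O'Hagan, 1979). Gagnon and Hayashi (2023) gave sufficient conditions under which the posterior of a univariate $t$ regression has a limit. Hamura, Irie and Sugasawa (2025) studied diverging cells in multivariate data and obtained robustness by giving every cell its own scale.

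The closest work is by Arashi and Sadeghkhani (2026), who treated a multivariate $t$ likelihood with a graphical shrinkage prior. They identified the limiting posterior for $m$ outliers when $m(\nu+p)<N+2$. They also showed that outliers with a common direction are absorbed into the scatter matrix when $m(\nu+p)>N+p+1$. Their sufficient condition admits no outlier once $p\ge N+2$.

On the frequentist side, the $t$ estimator of scatter has breakdown point at most $1/(\nu+p)$ (Dümbgen and Tyler, 2005). Tyler (2014) showed that outliers in general position are tolerated up to the fraction $p/(\nu+p)$, assuming more than $p(p-1)$ clean observations. None of these results says which outliers a $t$ posterior rejects when $p\gg N$.

We answer this question for the model of Lee and Lee, with all of its infinitely many factors. Every subspace of $\mathbb R^p$ has a price, set by its sparsest basis, and earns $\nu+p$ for each outlier direction that it contains. The posterior inflates the most profitable subspace. As a result, an observation that is wrong in every coordinate is rejected, while one that is wrong in a few coordinates can destroy the estimate.

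Sect. 2 reviews the model. Sect. 3 describes the contamination and states the results. Sect. 4 evaluates them at the dimensions of a breast cancer study, and Sect. 5 discusses their scope.

## 2 Robust Sparse Bayesian Infinite Factor Models

The observations $y_1,\dots,y_N\in\mathbb R^p$ are modelled independently by
$$
y_i\mid\gamma_i,\Omega\sim\mathcal N_p(0,\Omega/\gamma_i),\qquad \gamma_i\sim\mathrm{Ga}(\nu/2,\nu/2),\qquad \Omega=\Lambda\Lambda^T+\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2),
$$
where $\nu>0$ is fixed and $\Lambda$ has infinitely many columns. With the local precisions integrated out, the prior $\Pi$ is
$$
\begin{gathered}
\lambda_{jh}=\theta_hT_{jh},\qquad \theta_h=(\delta_1\cdots\delta_h)^{-1/2},\qquad T_{jh}\sim t_\kappa,\\
\delta_1\sim\mathrm{Ga}(a_1,1),\qquad\delta_l\sim\mathrm{Ga}(a_2,1)\ \ (l\ge2),\qquad\sigma_j^{-2}\sim\mathrm{Ga}(a_\sigma,b_\sigma).
\end{gathered}
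$$
These variables are independent given $(a_1,a_2)$. We allow $(a_1,a_2)$ to be fixed or random, provided that $a_1>0$, $a_2\ge3$, and $a_2$ has all moments. This includes the gamma hyperpriors restricted to $a_1>2$, $a_2>3$ that Lee and Lee use.

Throughout, $\mathbb E$ denotes prior expectation, and
$$
q=\nu+p,\qquad\alpha=\min(\kappa,2a_\sigma).
$$
Up to a constant, the likelihood is
$$
L=\det(\Omega)^{-N/2}\prod_{i=1}^N(\nu+y_i^T\Omega^{-1}y_i)^{-q/2}.
$$
The weight given to an observation satisfies
$$
\gamma_i\mid\Omega,y\sim\mathrm{Ga}\big(q/2,\ (\nu+y_i^T\Omega^{-1}y_i)/2\big).\tag{1}
$$

## 3 Rejection and Absorption of Outliers

### 3.1 Contamination Model

Let $y_{m+1},\dots,y_N$ be arbitrary fixed vectors, and let
$$
y_i=y_i^\circ+\omega d_i,\qquad i=1,\dots,m,\qquad\omega\to\infty,
$$
with $y_i^\circ$ and $d_i\neq0$ fixed. The support $S_i$ of $d_i$ is the set of corrupted cells of observation $i$. Write $D=(d_1,\dots,d_m)$, and let $\mathbb R^S$ be the span of the coordinate vectors $e_j$, $j\in S$.

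The pattern $(S_1,\dots,S_m)$ is arbitrary. "Almost every $D$" refers to Lebesgue measure on $\mathcal D=\prod_i\mathbb R^{S_i}$. This formulation follows Hamura, Irie and Sugasawa (2025). We always assume
$$
1\le m<\frac{Np}{\nu+p}.\tag{2}
$$
For large $p$, this asks only for one clean observation.

Put $M(\omega)=\omega^{mq}\,\mathbb EL$. For each value of the parameter, $\omega^{mq}L$ converges to
$$
L_\infty=\det(\Omega)^{-N/2}\prod_{i\le m}(d_i^T\Omega^{-1}d_i)^{-q/2}\prod_{i>m}(\nu+y_i^T\Omega^{-1}y_i)^{-q/2}.
$$
We say that the outliers are *rejected* if $\mathbb EL_\infty<\infty$ and the posterior converges in total variation to the law proportional to $L_\infty\,d\Pi$. This is the limit found by Arashi and Sadeghkhani (2026). The rejection is partial, since the sizes of the outliers are forgotten and their directions are not.

We say that the posterior *breaks down* if $\Pi(\|\Omega\|\le K\mid y)\to0$ for every $K<\infty$.

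### 3.2 The Price of a Subspace

For a vector $v$ with $s$ nonzero entries, define
$$
w(v)=\begin{cases}N+\alpha,&s=1,\\ N-1+(\kappa+1)s,&s\ge2.\end{cases}
$$
For a subspace $V$, let $w(V)$ be the minimum of $\sum_kw(v_k)$ over all bases of $V$, with $w(\{0\})=0$. Define
$$
H(V)=q\,\#\{i:d_i\in V\}-w(V),\qquad\Delta=\max_VH(V)\ge0.
$$

The price has a simple interpretation. A factor of length $\omega$ along $v$ costs $\omega^{-N}$ through the determinant. Its loadings must lie in a tube of bounded width around the line through $v$, and this tube has prior mass of order $\omega^{1-(\kappa+1)s}$. When $s=1$, an error variance can be inflated instead, with prior mass of order $\omega^{-2a_\sigma}$. Each outlier explained in this way multiplies the likelihood by about $\omega^q$.

The difficulty is to show that no other use of infinitely many columns, at any combination of scales, does better.

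### 3.3 Theoretical Properties

The proofs are given in the Appendix.

**Theorem 3.1.** *For every $D$, the posterior breaks down if $H(V)\ge0$ for some $V\ne\{0\}$. Suppose further that*
$$
(\kappa+1)(m-1)<N-1.\tag{3}
$$
*Then the following hold for almost every $D$, and for every $D$ if $m=1$.*

*(a) The outliers are rejected if and only if $H(V)<0$ for all $V\neq\{0\}$.*

*(b) $M(\omega)=\omega^{\Delta+o(1)}$.*

*(c) Suppose that $H$ has a unique maximizer $V^*$, and let $\lambda_1(\Omega)\ge\dots\ge\lambda_p(\Omega)$ be the eigenvalues of $\Omega$. In posterior probability,*
$$
\frac{\log\lambda_k(\Omega)}{\log\omega}\to\begin{cases}2,&k\le\dim V^*,\\0,&k>\dim V^*,\end{cases}
\qquad
\frac{\log\gamma_i}{\log\omega}\to\begin{cases}0,&d_i\in V^*,\\-2,&d_i\notin V^*.\end{cases}
$$

Thus the weight of an absorbed outlier does not decay at any polynomial rate. When there is only one direction, the criterion is explicit and needs neither Eq. 3 nor genericity.

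**Theorem 3.2.** *Let $d_1=\dots=d_m=d$, where $d$ is any vector with $s\ge1$ nonzero entries. The outliers are rejected if*
$$
m(\nu+p)<\min\{N-1+(\kappa+1)s,\ (N+\alpha)s\},
$$
*and the posterior breaks down otherwise. In particular, a single outlier is rejected if and only if*
$$
s>\max\left\{\frac{p+\nu-N+1}{\kappa+1},\ \frac{p+\nu}{N+\alpha}\right\}.
$$

If $N+\alpha\geq\kappa+1$ and $p\gg N+\nu$, the critical fraction of corrupted cells is close to $1/(\kappa+1)$. It is set by the prior on the loadings and hardly depends on $\nu$.

The next result covers every pattern and every $m$ allowed by Eq. 2. For $I\subset\{1,\dots,m\}$, let $m_j(I)=\#\{i\in I:j\in S_i\}$ and
$$
F(I)=q|I|-\sum_{j=1}^p\min\{(\kappa+1)m_j(I),\ N+\alpha\}.
$$

**Theorem 3.3.** *If $F(I)<0$ for all nonempty $I$, the outliers are rejected for almost every $D$. If $F(I)\ge(N-1)|I|$ for some nonempty $I$, the posterior breaks down for every $D$.*

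The gap between the two conditions does not depend on $p$, so they become sharp in high dimension.

**Corollary 3.4.**

*(a) If every cell of every outlier is corrupted and $\nu<\kappa p$, the outliers are rejected for almost every $D$.*

*(b) Fix $m<N$, $\nu$ and the hyperparameters. Corrupt each cell of the first $m$ observations independently with probability $\varepsilon$, and draw the nonzero entries of $D$ from a joint density. Let $\varepsilon^*$ be the unique solution in $(0,1)$ of*
$$
\mathrm E\min\{(\kappa+1)\,\mathrm{Bin}(m,\varepsilon^*),\ N+\alpha\}=m.
$$
*As $p\to\infty$, with probability tending to one, the outliers are rejected if $\varepsilon>\varepsilon^*$, and the posterior breaks down if $0<\varepsilon<\varepsilon^*$. If $(\kappa+1)m\le N+\alpha$, then $\varepsilon^*=1/(\kappa+1)$.*

Part (a) reaches Tyler's fraction $p/(\nu+p)$ with no requirement that $N$ be large relative to $p$.

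## 4 Illustration: Dimensions of the Breast Cancer Application

Lee and Lee fit their model with $p=2905$ and $\nu=5$ to two groups, of $N=36$ and $N=82$ patients. We take $\kappa=3$ and $a_\sigma=1$. Table 1 lists consequences of Theorem 3.2 and Corollary 3.4 at these values. No simulation is involved.

| Contamination | Rejected when ($N=36$) | Rejected when ($N=82$) |
|---|---|---|
| One outlier with $s$ corrupted cells | $s\ge719$ | $s\ge708$ |
| $m$ fully corrupted outliers, common direction | $m\le4$ | $m\le4$ |
| $m$ fully corrupted outliers, generic directions | $m\le35$ | $m\le81$ |

*Table 1: Conditions for rejection. In the first two rows the posterior breaks down in all other cases with $m<N$.*

Consider $N=36$. For one outlier with $2\le s\le718$, the unique maximizer of $H$ is the line through $d_1$. Exactly one eigenvalue is then of order $\omega^{2+o(1)}$.

Outliers can also help each other. The span of two linearly independent directions on the same 719 cells has a basis of vectors with at most 718 nonzero entries. The pair therefore causes breakdown, although either outlier alone would be rejected.

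## 5 Discussion

We have determined which outliers the robust sparse infinite factor model rejects. When $p\gg N$, the likelihood alone favours absorbing any single outlier, since it gains $\omega^{\nu+p}$ and loses only $\omega^N$. Rejection occurs because the prior is unlikely to produce the required factor. A small $\kappa$ makes large sparse factors cheap, whether they are real or spurious. Lowering $\nu$ does little to offset this, whereas raising $\kappa$ and $a_\sigma$ does.

Some questions remain. When Eq. 3 fails, we do not know whether $H$ gives the exact criterion inside the gap left by Theorem 3.3. Our limits hold $p$ fixed as $\omega\to\infty$, and we have not quantified how large $\omega$ must be. Finally, the results concern the untruncated prior. Lemma 2 below uses arbitrarily many columns, so a model truncated at a few factors need not have the same thresholds.

## Appendix

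Positive constants $c,C$ may depend on all fixed quantities, but not on $\omega$ or on the value of the parameter. Inequalities between symmetric matrices refer to the positive semidefinite order. Note that Eq. 2 gives $N\ge2$ and $Np-mq>0$.

### A Lower Bound

**Lemma 1.** *For every $D$ and $V$, we have $M(\omega)\ge c\,\omega^{H(V)}$ for $\omega\geq1$. If $V\ne\{0\}$ and $H(V)\ge0$, the posterior breaks down.*

*Proof.* Take a basis $v_1,\dots,v_r$ attaining $w(V)$. If $2a_\sigma<\kappa$, assign each basis vector proportional to some $e_j$ to $\sigma_j$. Assign the remaining $r'$ basis vectors to the first $r'$ columns of $\Lambda$. For $1\le R\le\omega$, let $\mathcal A_R$ be the event on which:

- $\delta_1,\dots,\delta_{r'}\in[1,2]$, and the columns of $\Lambda$ after the first $r'$ have total Frobenius norm at most $K_0$;
- the column assigned to $v_k$ lies in $\{av_k+b:R\le a\le2R,\ \|b\|\le1\}$;
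- each assigned $\sigma_j$ lies in $[R,2R]$, and every other $\sigma_j$ lies in $[1,2]$.

Choose $K_0$ so that the first condition has positive probability. Given any values of the $\delta_l$ and of the later columns that satisfy it, the entries of the first $r'$ columns are independent with densities at least $c(1+|x|)^{-\kappa-1}$. Each tube has volume at least $cR$. Also, $\Pi(R\le\sigma_j\le2R)\ge cR^{-2a_\sigma}$. Hence
$$
\Pi(\mathcal A_R)\ge cR^{Nr-w(V)}.
$$

On $\mathcal A_R$ we have $\Omega\ge I_p$. Moreover, $\Omega$ is a bounded matrix plus a matrix of rank at most $r$ and norm at most $CR^2$. Thus $\det\Omega\le CR^{2r}$.

Every column $\lambda$ of $[\mathrm{diag}(\sigma_j),\Lambda]$ satisfies $\lambda^T\Omega^{-1}\lambda\le1$, so $v_k^T\Omega^{-1}v_k\le CR^{-2}$. It follows that $\nu+y_i^T\Omega^{-1}y_i$ is at most $C$ for $i>m$, at most $C\omega^2/R^2$ if $d_i\in V$, and at most $C\omega^2$ otherwise. Therefore
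$$
\omega^{mq}\,\mathbb E[L\mathbf 1_{\mathcal A_R}]\ge cR^{H(V)}.
$$
Taking $R=\omega$ proves the first claim.

If $V\ne\{0\}$, then $cR^2\le\|\Omega\|\le CR^2$ on $\mathcal A_R$. These events are therefore disjoint along a geometric sequence of $R$ with a large enough ratio. If $H(V)\ge0$, summing over this sequence gives $M(\omega)\to\infty$. On $\{\|\Omega\|\le K\}$, however, $\omega^{mq}L\le C\prod_j\sigma_j^{-N}$ for large $\omega$, and this bound is integrable. Hence the posterior breaks down. ∎

### The Global Scale

Put $A=2/\kappa$ and
$$
t=\max\Big\{1,\ \sup_hh^{A+1}\theta_h\Big\},\qquad X=1+t^2\|\Omega^{-1}\|.
$$
The next lemma says that a large column scale inflates all $p$ eigenvalues together.

**Lemma 2.** *$t$ is finite almost surely, and $\mathbb EX^b<\infty$ for every $b\ge1$.*

*Proof.* Since $a_2\ge3$, we have $\mathbb E(\theta_h^2/\theta_1^2)\le2^{1-h}$. Hence $h^{A+1}\theta_h\to0$ almost surely. The event $\mathcal E_h=\{h^{A+1}\theta_h\ge\theta_1\}$ has probability at most $h^{2A+2}2^{1-h}$.

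Let $T_l$ be the $l$th column of $(T_{jh})$, fix an integer $k$, and set
$$
Y_h=\prod_{l=h+1}^{h+kp}(1+\delta_l)\Big/\lambda_{\min}\Big(\sum_{l=h+1}^{h+kp}T_lT_l^T\Big).
$$
Then $\Omega\ge(\theta_h^2/Y_h)I_p$, and the law of $Y_h$ does not depend on $h$. If $t>1$, the supremum is attained at an $h$ for which $\mathcal E_h$ holds. Thus
$$
X\le1+\max_j\sigma_j^{-2}+\sum_hh^{2A+2}\,\mathbf 1_{\mathcal E_h}Y_h.\tag{4}
$$

The least singular value of a $p\times p$ matrix is at least $p^{-1/2}$ times the least distance from a column to the span of the others. For a unit vector $u$, the density of $u^TT_l$ is bounded uniformly in $u$, because some $|u_j|\ge p^{-1/2}$. So a block of $p$ columns has least singular value at most $x$ with probability at most $Cx$.

Using $k$ independent blocks, the denominator of $Y_h$ is at most $x^2$ with probability at most $(Cx)^k$. The numerator is independent of the denominator and has all moments. Hence $\mathbb EY_h^{2b}<\infty$ for large $k$. Apply the Minkowski and Cauchy–Schwarz inequalities to Eq. 4. ∎

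Let $T^\circ_{jh}=T_{jh}\mathbf 1\{|T_{jh}|>h^A\}$, and define
$$
Z=t^{-1}\big[\mathrm{diag}(\sigma_j),\ (\theta_hT^\circ_{jh})\big],\qquad\Psi=I_p+ZZ^T.\tag{5}
$$
Since $\Pi(|T_{jh}|>h^A)\le Ch^{-2}$, the matrix $Z$ has finitely many nonzero entries almost surely. An entry omitted from column $h$ of $\Lambda/t$ has modulus at most $1/h$, so the omitted part has bounded Frobenius norm. Thus $c\Psi\le I_p+\Omega/t^2\le C\Psi$. Since $t^2I_p+\Omega\le X\Omega$, we obtain
$$
c\,t^2X^{-1}\Psi\le\Omega\le Ct^2\Psi.\tag{6}
$$

### Generic Directions

For a subspace $V$, put
$$
\rho_i(V)=|S_i|-\dim(V\cap\mathbb R^{S_i}),\qquad J(V)=\{j:e_j\in V\}.
$$
For a set $E$ of positions in a $p\times r$ matrix, consider the column spaces of the rank $r$ matrices that vanish outside $E$. Let $\mathcal V_E$ be the closure of this family in the Grassmannian.

We use standard facts on semialgebraic sets (Bochnak, Coste and Roy, 1998). Closure preserves dimension, and semialgebraic maps do not increase it. A set mapped to a base of dimension $a$ with fibres of dimension at most $b$ has dimension at most $a+b$. Since each column can be normalized, $\dim\mathcal V_E\le|E|-r$.

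Consider the following property of $D\in\mathcal D$: for all $r$, $E$, $I$ and $V\in\mathcal V_E$,
$$
d_i\in V\ \text{ for all }i\in I\quad\Longrightarrow\quad\sum_{i\in I}\rho_i(V)\le|E|-r.\tag{7}
$$
Fix $r$, $E$, $I$ and values $\rho_i$ that violate the inequality. For each $V$ with these values, the matrices $D$ satisfying the left side form a linear space of codimension $\sum_{i\in I}\rho_i>\dim\mathcal V_E$. There are finitely many such choices. So the set where Eq. 7 fails is semialgebraic of dimension less than $\dim\mathcal D$, and so is its closure.

Remove this closure from $\mathcal D$. Remove also the zero set of each minor of $D$ that does not vanish identically on $\mathcal D$. The remaining set $\mathcal G$ is open, has full measure, and is invariant under multiplication by nonsingular diagonal matrices. If $m=1$, it therefore consists of all vectors with support $S_1$.

Call $(V,I)$ *admissible* if some $D'\in\mathcal G$ has $d_i'\in V$ for all $i\in I$. Define
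$$
\begin{aligned}
P(V,I)&=(\kappa+1)\sum_{i\in I}\rho_i(V)+\kappa\dim V-(\kappa-\alpha)|J(V)|\ \ge0,\\
G(V,I)&=q|I|-N\dim V-P(V,I).
\end{aligned}
$$
These functions take finitely many values. Let $\bar P(I,r)$ be the minimum of $mq+1$ and of all $P(V,I)$ with $(V,I)$ admissible and $\dim V=r$. Put
$$
\bar G(I,r)=q|I|-Nr-\bar P(I,r).
$$
Then $\bar P(\emptyset,0)=\bar G(\emptyset,0)=0$. For each $(I,r)$, either $\bar G(I,r)\le-1$, or $\bar G(I,r)=G(V,I)$ for an admissible pair with $\dim V=r$.

### An Exponential Moment of the Prior

Let $Z$ be any matrix with $p$ rows and a finite number $\zeta$ of nonzero entries, whose first $p$ columns form a nonsingular diagonal matrix. Let $\Psi=I_p+ZZ^T$ have eigenvalues $e^{2x_1}\ge\dots\ge e^{2x_p}\ge1$. Define $g_i\in[0,x_1]$ by
$$
d_i^T\Psi^{-1}d_i=e^{-2g_i}\|d_i\|^2.
$$
Let the $S_i\times S_i$ submatrix of $\Psi^{-1}$ have eigenvalues $e^{-2x_{ik}}$, where $x_{ik}\ge0$. For a level $z\ge0$, set
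$$
r(z)=\#\{k:x_k>z\},\qquad I(z)=\{i:g_i>z\},\qquad k_i(z)=\#\{k:x_{ik}>z\}.
$$
Let $n_0(z)$ and $n_1(z)$ count the entries of modulus greater than $e^z$ in the first $p$ columns of $Z$ and in the other columns, respectively. Finally, put
$$
Q=\int_0^\infty\bar P(I(z),r(z))\,dz,\qquad U=\int_0^\infty\{2a_\sigma n_0(z)+\kappa n_1(z)\}\,dz,
$$
$$
B_i=\int_0^{g_i}\{|S_i|-k_i(z)\}\,dz=\sum_k(g_i-x_{ik})_+.
$$
Here $U$ measures how unlikely the large entries are, and $B_i$ measures how unlikely the alignment with $d_i$ is. Note that $0\le Q\le(mq+1)x_1$.

**Lemma 3.** *For each compact $K\subset\mathcal G$ there is $C_K$ such that $Q\le U+\sum_iB_i+C_K\zeta$ for all such $Z$ and all $D\in K$.*

*Proof.* We claim that there is $b=b(K)$ such that
$$
\bar P(I(z),r(z))\le2a_\sigma n_0(z)+\kappa n_1(z)+\sum_{i\in I(z)}\{|S_i|-k_i(z)\}\tag{8}
$$
whenever $|z-x_k|\ge b+\zeta$ for all $k$. The other levels have measure at most $2p(b+\zeta)$. Since $\bar P$ is bounded and $\zeta\geq1$, integrating Eq. 8 proves the lemma.

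Suppose that Eq. 8 fails along a sequence $(Z,D,z,b)$ with $b\to\infty$. We suppress the index and pass to subsequences freely. We may assume that $r=r(z)$, $I=I(z)$ and $k_i=k_i(z)$ are constant, and that $D\to D'\in K$. If $r=0$, then $I=\emptyset$ and Eq. 8 holds, so $r\ge1$. Let $W$ be the span of the leading $r$ eigenvectors of $\Psi$. We may assume that $W\to V$.

*The position of $V$.* If $r<p$, every unit vector $v$ with $v^T\Psi^{-1}v\le e^{-2z}$ satisfies
$$
\mathrm{dist}(v,W)^2\le e^{2x_{r+1}}v^T\Psi^{-1}v\le e^{-2b}.
$$
If $r=p$, the distance is zero. This applies to $d_i/\|d_i\|$ for $i\in I$, and to all unit vectors of a $k_i$-dimensional subspace of $\mathbb R^{S_i}$. In the limit,
$$
d_i'\in V\ \ (i\in I),\qquad\rho_i(V)\le|S_i|-k_i.\tag{9}
$$
In particular, $(V,I)$ is admissible.

*A sparse approximation of $V$.* Let $Y=e^{-z}Z$, and write $s_k(\cdot)$ for the $k$th singular value. Then $s_r(Y)^2\ge e^{2(b+\zeta)}-1$, and the projection of $Y$ on $W^\perp$ has norm at most $1$.

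Obtain $Y'$ by replacing the entries of $Y$ of modulus at most $1$ by zero. Then $\|Y-Y'\|\le\sqrt\zeta$. So the projection of $Y'$ on $W^\perp$ has norm at most $1+\sqrt\zeta$, while $s_r(Y')/(1+\sqrt\zeta)\to\infty$.

Because Eq. 8 fails and $\bar P$ is bounded, $Y'$ has a bounded number of nonzero entries. Discard its zero columns, and consider the matrix whose columns are its leading $r$ right singular vectors. By the Cauchy–Binet formula, some $r\times r$ submatrix of this matrix has determinant of modulus at least $c$. The singular values of that submatrix are at most $1$, and hence at least $c$. The corresponding $r$ columns of $Y'$ therefore form a matrix $Y''$ with $s_r(Y'')\ge c\,s_r(Y')$.

Every unit vector in the column space of $Y''$ is within $(1+\sqrt\zeta)/s_r(Y'')\to0$ of $W$. Thus this column space also tends to $V$.

*Counting entries.* We may assume that the set $E$ of nonzero positions of $Y''$ is constant, and that a fixed set of $u$ of its columns comes from the diagonal block. Then
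$$
V\in\mathcal V_E,\qquad|J(V)|\ge u,\qquad u\le n_0(z),\qquad|E|-u\le n_1(z).
$$
By Eq. 7 for $D'$,
$$
\bar P(I,r)\le P(V,I)\le\sum_{i\in I}\rho_i(V)+\kappa|E|-(\kappa-\alpha)u\le\sum_{i\in I}\rho_i(V)+\kappa n_1(z)+2a_\sigma n_0(z).
$$
Together with Eq. 9, this gives Eq. 8, a contradiction. ∎

**Lemma 4.** *Let $Z$ be given by Eq. 5. For almost every $D\in\mathcal G$, and for every $D\in\mathcal G$ if $m=1$,*
$$
\mathbb E\big[X^be^{Q-\varepsilon x_1}\big]<\infty\qquad\text{for all }b,\varepsilon>0.\tag{10}
$$

*Proof.* By $Q\le(mq+1)x_1$, Lemma 2 and Hölder's inequality, it suffices to prove that $\mathbb Ee^{\beta Q}<\infty$ for every rational $\beta\in(0,1)$.

Fix $Z$ and $R>0$. If $\|d_i\|\le R$ and $g_i\ge g$, the coordinates of $d_i$ in the eigenbasis of the $S_i\times S_i$ submatrix of $\Psi^{-1}$ are at most $R\min(1,e^{x_{ik}-g})$ in modulus. Such vectors fill a volume of at most $(2R)^{|S_i|}\exp\{-\sum_k(g-x_{ik})_+\}$. Hence, for $a>0$,
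$$
\mathrm{vol}\{d_i\in\mathbb R^{S_i}:\|d_i\|\le R,\ B_i\ge a\}\le(2R)^{|S_i|}e^{-a}.
$$
Each $B_i$ depends on $D$ only through $d_i$. Lemma 3 therefore gives, uniformly in $Z$,
$$
\int_Ke^{\beta Q}\,dD\le Ce^{\beta U+C_K\zeta}.\tag{11}
$$

Let $f$ be the $t_\kappa$ density. Define a product measure $\mu$ on $(\delta,\sigma,T^\circ)$ as follows:

- the sequence $\delta$ has its prior law;
- each $\sigma_j$ has $4^{a_\sigma}$ times its prior law;
- each $T^\circ_{jh}$ has a unit mass at zero plus the measure $2^\kappa f(x)\mathbf 1\{|x|>h^A\}\,dx$.

The last masses are $1+O(h^{-2})$. So $\mu$ is finite and is carried by arrays with finitely many nonzero entries. It dominates the prior law.

Since $t\ge1$ and $\theta_h/t\le h^{-A}$,
$$
U\le2a_\sigma\sum_j\log_+\sigma_j+\kappa\sum_{j,h}\log_+(|T^\circ_{jh}|/h^A).
$$
For $\beta<1$ we have $\mathbb E\sigma_j^{2a_\sigma\beta}<\infty$ and
$$
\int_{|x|>h^A}(|x|/h^A)^{\beta\kappa}f(x)\,dx\le Ch^{-2}.
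$$
The $\mu$-integral of the right side of Eq. 11 is thus at most $C\prod_h(1+Ch^{-2})^p$. Consequently
$$
\int_K\int e^{\beta Q}\,d\mu\,dD<\infty.\tag{12}
$$
Exhausting $\mathcal G$ by compact sets proves the statement for almost every $D$.

Now let $m=1$ and fix $d\in\mathcal G$. For $\xi\in[1,2]^p$, construct $Z^\xi$ by Eq. 5 from $\xi_j\sigma_j$ and $\xi_jT_{jh}$. The density of $\xi_j\sigma_j$ is at most $4^{a_\sigma}$ times that of $\sigma_j$, and the density of $\xi_jT_{jh}$ is at most $2^\kappa f$. So the law of the rescaled and truncated variables is dominated by $\mu$.

The matrix $Z^\xi-\mathrm{diag}(\xi)Z$ has bounded norm, since its entries in loading column $h$ are at most $2/h$ in modulus. Passing from $(Z,d)$ to $(Z^\xi,\mathrm{diag}(\xi)d)$ therefore changes $g_1$ and each $x_k$ by at most a constant. The same then holds for $Q$, so
$$
\mathbb Ee^{\beta Q(Z,d)}\le C\int e^{\beta Q(Z,\,\mathrm{diag}(\xi)d)}\,d\mu.
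$$
If $\xi$ is uniform, then $\mathrm{diag}(\xi)d$ is uniform on a compact box in $\mathcal G$. Averaging over $\xi$ and applying Eq. 12 completes the proof. ∎

### An Upper Bound

**Lemma 5.** *With $\ell=\log\omega\geq0$,*
$$
\omega^{mq}L\le CX^{Np/2}\,t^{-(Np-mq)}\exp\Big\{Q+\int_0^\ell\bar G(I(z),r(z))\,dz-N(x_1-\ell)_+\Big\}.\tag{13}
$$
*If Eq. 10 holds and $\bar G(I,r)<0$ for all $(I,r)\ne(\emptyset,0)$, the outliers are rejected.*

*Proof.* By Eq. 6,
$$
\det(\Omega)^{-N/2}\le CX^{Np/2}t^{-Np}\exp\Big\{-N\int_0^\infty r(z)\,dz\Big\}.
$$
The norm $\|v\|_*=(v^T\Psi^{-1}v)^{1/2}/t$ is at most the Euclidean norm, so $\omega\|d_i\|_*\le\|y_i\|_*+C$. Eq. 6 then gives
$$
\nu+y_i^T\Omega^{-1}y_i\ge c(1+\omega^2t^{-2}e^{-2g_i}),\qquad i\le m.
$$
Since $t\ge1$, it follows that
$$
\omega^q(\nu+y_i^T\Omega^{-1}y_i)^{-q/2}\le Ct^qe^{q\min(g_i,\ell)}.
$$
The factors with $i>m$ are bounded. Multiply these bounds, and use $\sum_i\min(g_i,\ell)=\int_0^\ell|I(z)|\,dz$, $\bar P\ge0$, and $r(z)\ge1$ for $z<x_1$. This proves Eq. 13.

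Under the stated condition on $\bar G$, the exponent in Eq. 13 is at most $Q-\varepsilon x_1$ for some $\varepsilon>0$. Thus $\omega^{mq}L$ has an integrable bound that does not depend on $\omega$. Dominated convergence gives $\omega^{mq}L\to L_\infty$ in $L^1(\Pi)$, which implies rejection. ∎

### Proof of Theorem 3.1

Lemma 1 gives the first assertion, the necessity in (a), and the lower bound in (b). Fix $D\in\mathcal G$ satisfying Eq. 10, and write
$$
V_D(I,J)=\mathbb R^J+\mathrm{span}\{d_i:i\in I\}.
$$

*Step 1: a sparse basis.* We show that $V=V_D(I,J)$ satisfies
$$
G(V,I)\le q|I|-w(V).\tag{14}
$$
The exchange argument is of the kind used in matrix sparsification (Hoffman and McCormick, 1984; Coleman and Pothen, 1986).

Start with a basis consisting of the $e_j$, $j\in J(V)$, and some of the $d_i$, $i\in I$. A reduced echelon basis of $V\cap\mathbb R^{S_i}$ consists of vectors with at most $\rho_i(V)+1$ nonzero entries. Since $d_i$ is in their span, one of them can replace $d_i$ in the current basis of $V$. Its price is at most $N+\kappa+(\kappa+1)\rho_i(V)$. After all replacements,
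$$
w(V)\le(N+\alpha)|J(V)|+(N+\kappa)(\dim V-|J(V)|)+(\kappa+1)\sum_{i\in I}\rho_i(V),
$$
which is Eq. 14.

*Step 2: reduction to these subspaces.* Let $(V,I)$ be admissible through $D'\in\mathcal G$. Put $J=J(V)$ and $V'=V_{D'}(I,J)\subset V$. Then $J(V')=J$ and $\rho_i(V')-\rho_i(V)\le\dim V-\dim V'$. Therefore
$$
G(V,I)\le G(V',I)-\{N+\kappa-(\kappa+1)m\}(\dim V-\dim V').
$$
The expression in braces is positive by Eq. 3.

The quantities $\dim V'$, $J(V')$ and $\rho_i(V')=\dim(V'+\mathbb R^{S_i})-\dim V'$ are determined by ranks of submatrices of $D'$. These ranks are constant on $\mathcal G$, so we may replace $D'$ by $D$. With Eq. 14, this shows that for each $(I,r)$, either $\bar G(I,r)\le-1$ or there is $J$ such that
$$
\bar G(I,r)\le H(V_D(I,J)).\tag{15}
$$
Equality in Eq. 15 requires $r=\dim V_D(I,J)$ and $I=\{i:d_i\in V_D(I,J)\}$.

If $H$ is negative on all nonzero subspaces, it follows that $\bar G(I,r)<0$ unless $(I,r)=(\emptyset,0)$. Lemma 5 proves (a).

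*Step 3: the exponent.* By Eq. 15, $\bar G\le\Delta$. Choose $0<\eta\le\min(1,Np-mq)$ such that every value of $\bar G$ below $\Delta$ is at most $\Delta-\eta$. Define
$$
\mathcal R=\mathrm{Leb}\{z\in[0,\ell):\bar G(I(z),r(z))<\Delta\}+(x_1-\ell)_++\log t+\log X.
$$
For $0<\varepsilon\le1$ we have $\varepsilon x_1\le\varepsilon\ell+(x_1-\ell)_+$. As $N\ge2$, Eq. 13 gives
$$
\omega^{mq}L\le C\,\omega^{\Delta+\varepsilon}\,e^{-\eta\mathcal R}\,X^{Np/2+\eta}e^{Q-\varepsilon x_1}.
$$
By Eq. 10, $M(\omega)\le C_\varepsilon\omega^{\Delta+\varepsilon}$, which proves (b). Dividing by $M(\omega)\ge c\omega^\Delta$ also gives
$$
\Pi(\mathcal R>a\ell\mid y)\le C_\varepsilon\,\omega^{\varepsilon-\eta a}\qquad(a>0).
$$
Since $\varepsilon$ is arbitrary, $\mathcal R/\ell\to0$ in posterior probability.

*Step 4: the shape of the posterior.* Suppose that $V^*$ is the unique maximizer, and put $r^*=\dim V^*$ and $I^*=\{i:d_i\in V^*\}$. By the equality case of Eq. 15, $\bar G(I,r)=\Delta$ only if $(I,r)=(I^*,r^*)$.

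Thus, in posterior probability, $(I(z),r(z))=(I^*,r^*)$ on all of $[0,\ell]$ except a set of measure $o(\ell)$, and $x_1\le\ell+o(\ell)$. By the definitions of $r(z)$ and $I(z)$,
$$
x_k/\ell\to\mathbf 1\{k\le r^*\},\qquad g_i/\ell\to\mathbf 1\{i\in I^*\}.
$$
Both $t$ and $X$ are $\omega^{o(1)}$, so Eq. 6 gives the limits of the eigenvalues. It also shows that $\nu+y_i^T\Omega^{-1}y_i$ is $\omega^{o(1)}$ for $i\in I^*$, and $\omega^{2+o(1)}$ for the other outliers. Eq. 1 completes the proof of (c). ∎

### Proof of Theorem 3.2

For $m$ outliers with a common direction, the bounds in Lemmas 1 and 5 are those for one outlier with $q$ replaced by $mq$. The likelihood enters the proof of Theorem 3.1(a) only through these bounds. For one direction, Eq. 3 reads $N>1$, and Lemma 4 holds for every $d$.

A nonzero subspace that does not contain $d$ has $H<0$. The outliers are therefore rejected if $mq<\min_{V\ni d}w(V)$, and the posterior breaks down otherwise.

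The supports of the vectors in a basis of $V\ni d$ cover the support of $d$. If each basis vector has one nonzero entry, the total price is at least $(N+\alpha)s$. Otherwise it is at least $N-1+s\min(\kappa+1,N+\alpha)$. In both cases it is at least the minimum in the theorem. That minimum is attained by $\mathbb R^{S_1}$ or by the line through $d$. ∎

### Proof of Theorem 3.3

For every $I$,
$$
F(I)=\max_J\Big\{q|I|-(\kappa+1)\sum_{i\in I}|S_i\setminus J|-(N+\alpha)|J|\Big\}.\tag{16}
$$

Given $V$, let $J$ be the set of positions that occur as the first nonzero coordinate of a vector in $V$. Then $|J|=\dim V$. The same fact applied to $V\cap\mathbb R^{S_i}$ gives $\dim(V\cap\mathbb R^{S_i})\le|S_i\cap J|$, that is, $\rho_i(V)\ge|S_i\setminus J|$. Since $|J(V)|\le\dim V$, we obtain
$$
G(V,I)\le F(I),\qquad G(V,\emptyset)\le-(N+\alpha)\dim V.
$$
Under the first hypothesis, $\bar G(I,r)<0$ for all $(I,r)\ne(\emptyset,0)$. Lemmas 4 and 5 give rejection.

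For the second assertion, take $J$ attaining the maximum in Eq. 16, and let $V=V_D(I,J)\ne\{0\}$. This space is spanned by the $e_j$, $j\in J$, together with the vectors $d_i$, $i\in I$, with their coordinates in $J$ set to zero. Extracting a basis gives
$$
w(V)\le(N+\alpha)|J|+\sum_{i\in I}\{N-1+(\kappa+1)|S_i\setminus J|\}.
$$
Hence $H(V)\ge F(I)-(N-1)|I|\ge0$, and Lemma 1 applies. ∎

### Proof of Corollary 3.4

(a) For $|I|=k\geq1$,
$$
F(I)=\max\{k(\nu-\kappa p),\ kq-p(N+\alpha)\}.
$$
This is negative by $\nu<\kappa p$ and Eq. 2.

(b) Put $\varphi_k(\varepsilon)=\mathrm E\min\{(\kappa+1)\mathrm{Bin}(k,\varepsilon),N+\alpha\}$. The function $\varphi_m$ is continuous and strictly increasing, with $\varphi_m(0)=0$ and $\varphi_m(1)>m$. So $\varepsilon^*$ exists and is unique. If $(\kappa+1)m\le N+\alpha$, then $\varphi_m(\varepsilon)=(\kappa+1)m\varepsilon$, which gives $\varepsilon^*=1/(\kappa+1)$.

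For large $p$, Eq. 2 holds, and all $S_i$ are nonempty with probability tending to one. By the law of large numbers,
$$
F(I)/p\to|I|-\varphi_{|I|}(\varepsilon)
$$
in probability. The function $x\mapsto\min\{(\kappa+1)x,N+\alpha\}$ is concave, so $\varphi_{k+1}-\varphi_k$ is nonincreasing in $k$. Since $\varphi_0=0$, the ratio $\varphi_k/k$ is also nonincreasing.

If $\varepsilon>\varepsilon^*$, the limit is therefore negative for every nonempty $I$. If $\varepsilon<\varepsilon^*$, it is positive for $I=\{1,\dots,m\}$. Theorem 3.3 gives both conclusions. ∎
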